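# Only Coordinate Heterogeneity and Bit Imbalance Can Break Binary Quantization of Centered Log-Concave Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary quantization keeps one sign per coordinate and ranks by Hamming distance. Formulas for its ranking fidelity in a fixed basis assume Gaussian embeddings. We ask whether it can fail on a log-concave embedding.

For every centered log-concave law, with any correlation matrix and thresholds between the 1/3- and 2/3-quantiles, we prove that the Pearson correlation between the binary score and the inner product is at least
$$c\,(\sigma_{\min}/\sigma_{\max})\,(1+\Gamma)^{-1/2}.$$
Here $c>0$ is universal, the $\sigma_i$ are the coordinate standard deviations, and $\Gamma$ is the sign entropy gap times a spectral factor. Neither factor can be improved in order, and median thresholds give $\Gamma=0$. The universality of $c$ uses the recent proof of the Kannan–Lovász–Simonovits conjecture.

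For balanced bits and comparable variances, a dimension-free floor also holds without convexity, given a bounded Poincaré constant and bounded marginal densities. Both floors pass to Spearman's coefficient in high dimension when their parameters stay bounded and no eigenvalue dominates the correlation matrix. In contrast, asymptotically Gaussian marginals, a thin shell and identity covariance are compatible with fidelity tending to zero.

## 1 Introduction

A sign code ignores almost everything about the law of an embedding, yet its usual analysis uses that law in full. Xiao (2026) models embeddings as Gaussian and computes from the covariance matrix how well Hamming scores track inner products. The model is justified there by a weaker hypothesis: small sets of coordinates are nearly Gaussian, and the norm is concentrated. How far the theory extends beyond this prior is left open.

We ask a geometric version of that question. **Is there a convex body, or a log-concave law, on which sign quantization fails?** The law may depend on the basis in any way, and no random rotation is applied.

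For a Gaussian vector, the arcsine law converts each correlation between coordinates into a comparable correlation between signs. A log-concave vector has no such rule. Uncorrelated coordinates can have correlated signs, and correlated coordinates can have uncorrelated signs. Since the variance of the Hamming score sums over $D^2$ pairs, small discrepancies could overwhelm the signal. We show that they cannot. All results concern centered embeddings.

- **A fidelity floor.** For log-concave laws and central thresholds, only unequal variances and unbalanced bits can make the Pearson fidelity small. The correlation matrix is arbitrary (§4, Theorem 1).
- **A Stein formula without Gaussianity.** For log-concave laws with balanced bits, comparable variances and many weak correlations, fidelity is asymptotically determined by the covariance and one density value per coordinate (§4, Corollary 3).
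- **A floor without convexity.** A Poincaré inequality, anti-concentration at the thresholds and balanced bits suffice (§5, Theorem 4).
- **Rank correlation.** With bounded parameters and no dominant eigenvalue, the floors hold asymptotically for Spearman's coefficient (§6, Theorem 5). This covers the plain sign code of every isotropic log-concave vector, in every orthonormal basis.
- **A counterexample.** Coordinate Gaussianity and a thin shell imply no floor, for one bit or for two (§7, Proposition 6).

## 2 Related Work

**Binary quantization.** Random hyperplanes give distribution-free guarantees over the choice of hyperplanes (Charikar, 2002). For a fixed basis, the classical tools are Gaussian: the identity of Bussgang (1952) and the arcsine law (Van Vleck and Middleton, 1966). The fidelity calculations of Xiao (2026), Xiao and Cao (2026), and Hua and Xiao (2026) use Gaussian models. Xiao (2026) also observes empirically that sign entropy predicts the response to rotation. We know of no earlier dimension-free fidelity floor in a fixed basis for log-concave laws or under a Poincaré inequality.

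**Concentration for discontinuous statistics.** Seddik et al. (2020) model learned representations as concentrated vectors. Concentration controls Lipschitz functions, and the sign is not Lipschitz. For averages of threshold indicators, Bobkov and Götze (2010) obtain fluctuations of order $D^{-1/3}$, up to logarithms, from Poincaré and log-Sobolev inequalities. Independence gives $D^{-1/2}$, and losing a power of $D$ would leave no constant floor. Theorem 4 avoids the loss by estimating the Frobenius norm of the sign covariance directly.

**Log-concave measures.** We use the Kannan–Lovász–Simonovits (KLS) theorem as proved by Bizeul, Klartag and Lehec (2026), who build on work of Song and Zhang; see also Balasubramanian and Kasiviswanathan (2026). Combining a dual Sobolev inequality with transport is an idea of Klartag (2009), and we use the inequality in the form of Barthe and Klartag (2019). Eldan and Klartag (2014) relate transport distances between convex bodies to spectral gaps. Arnese and Lacker (2026) study approximate independence of typical marginals. Our half-plane estimate adapts a disagreement bound of Balcan and Long (2013). Jiang, Lee and Vempala (2020) study the central limit theorem for the inner product of two isotropic log-concave vectors. We need it jointly with the sign score and without isotropy.

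## 3 Preliminaries

### 3.1 Binary Quantization

Let $X\in\mathbb R^D$ be centered, with covariance $\Sigma$ and standard deviations $\sigma_i>0$. Put $x_i=X_i/\sigma_i$ and $R=\operatorname{Cov}(x)$. Given thresholds $t_i$, the code is $s_i=\operatorname{sign}(x_i-t_i)$. The *plain* code has $t_i=0$. For an independent copy $Y$ of $X$, the two scores are
$$S=\langle s(X),s(Y)\rangle,\qquad T=\langle X,Y\rangle .$$

Write $\rho$ for their Pearson correlation. Their Spearman correlation is
$$F=3\,\mathbb E[\operatorname{sign}(S_1-S_2)\operatorname{sign}(T_1-T_3)],$$
where the $(S_k,T_k)$ are independent copies of $(S,T)$. The usual corrections for ties vanish in all the limits we take.

### 3.2 From Covariances to Fidelity

Let $b=\mathbb Es$, $G=\operatorname{Cov}(s)$ and $B=\operatorname{Cov}(s,x)$. Independence of $X$ and $Y$ gives
$$\rho=\frac{\sum_{i,j}\sigma_j^2B_{ij}^2}{\|\Sigma\|_F\,\big(\|G\|_F^2+2\,b^\top Gb\big)^{1/2}}. \tag{1}$$

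The *sign entropy* $H$ is the average entropy of the $s_i$, in bits. The bits are *balanced* if $b=0$, or equivalently $H=1$. Pinsker's inequality gives $|b|^2\le 2\ln 2\cdot D(1-H)$. Define
$$\Gamma=(1-H)\,\frac{D\,\|R\|_{\rm op}}{\|R\|_F^2}.$$

### 3.3 Two Non-Gaussian Priors

The Poincaré constant of a random vector $Z$ is the least $\kappa$ such that $\operatorname{Var}f(Z)\le\kappa\,\mathbb E|\nabla f(Z)|^2$ for all locally Lipschitz $f$.

**Assumption LC.** $X$ is log-concave, and the thresholds are *central*: $1/3\le\mathbb P(x_i>t_i)\le2/3$ for all $i$.

Medians are central. So is zero, by Grünbaum's bound $\mathbb P(x_i>0)\in[1/e,1-1/e]$.

**Assumption P.** The Poincaré constant of $x$ is at most $\lambda$, the bits are balanced, and $\mathbb P(|x_i-t_i|\le u)\le Lu$ for all $i$ and all $u>0$.

Under LC we can write $x=\Theta Z$, where $Z$ is isotropic and log-concave and $\Theta$ has unit rows $\theta_i$. Then $R=\Theta\Theta^\top$. The KLS theorem states that the Poincaré constant $\kappa$ of such a $Z$ is bounded by a universal constant (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). We use it in no other way. Without it, our results under LC hold with constants depending on $\kappa$.

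The letters $c,C$ denote positive universal constants, with any dependence shown by subscripts. The entrywise matrix product is $\circ$.

**Roadmap.** By (1), a floor needs an upper bound on $G$ and a lower bound on $B$. Section 4 gives both under LC, and Section 5 gives both under P. Section 6 passes to ranks. Full proofs are in the appendices.

## 4 Ranking Fidelity Under Log-Concavity

### 4.1 The Floor

**Theorem 1 (Fidelity floor).** *Under Assumption LC, in every dimension and for every correlation matrix,*
$$\rho\ \ge\ c\,\frac{\sigma_{\min}}{\sigma_{\max}}\,\frac1{\sqrt{1+\Gamma}}.$$

With equal variances and median thresholds, this says $\rho\ge c$. It extends the Gaussian bound $\rho=\|R\|_F/\|\arcsin R\|_F\ge2/\pi$, where the arcsine is taken entrywise. If $X$ is isotropic, then $\Gamma\le1$, so the plain code has a universal floor in every orthonormal basis.

### 4.2 What Survives of the Arcsine Law

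Let $p_i$ be the density of $x_i$, and put
$$a_i=2p_i(t_i),\qquad A=\operatorname{diag}(a_i),\qquad \omega=\frac{\|R\circ R\|_F}{\|R\|_F}\le1 .$$

**Proposition 2 (Covariance comparison).** *Under Assumption LC:*

*(a)* $\|G\|_F\le C\|R\|_F$ *and* $\|G\|_{\rm op}\le C\|R\|_{\rm op}$*;*

*(b)* $\|B-AR\|_F+\|G-ARA\|_F\le C\omega^{1/8}\|R\|_F$*;*

*(c)* $\|B\|_F\ge c\|R\|_F$.

*Proof sketch.* The derivative of a sign is a measure on a hyperplane. Transport between parallel sections bounds it in a dual Sobolev norm, which leads to (a) and (b). Part (b) gives (c) when $\omega$ is small. Otherwise, a fixed share of $\|R\|_F^2$ comes from clusters of strongly correlated coordinates. In each cluster, monotonicity forces the signs to detect the leading principal components. See Appendices A and B.

**Corollary 3 (Stein formula).** *Assume LC, balanced bits, and $\sigma_{\max}/\sigma_{\min}\le K$. With $\hat A=\operatorname{diag}(a_i/\sigma_i)$,*
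$$\left|\,\rho-\frac{\|\hat A\Sigma\|_F^2}{\|\hat A\Sigma\hat A\|_F\,\|\Sigma\|_F}\right|\le C_K\,\omega^{1/8}.$$

**Remark.** We have $\omega^2\le\max_{i\ne j}R_{ij}^2+D/\|R\|_F^2$. The error therefore vanishes when the correlations are individually small and collectively dominate the diagonal. For Gaussian coordinates, $a_i/\sigma_i$ is the Stein coefficient of Xiao (2026). In this regime, any log-concave law with the same covariance and the same $a_i$ has asymptotically the same fidelity. Agreement with a full-covariance Gaussian prediction is then no evidence of joint Gaussianity.

## 5 Why Concentration Can Replace Convexity

**Theorem 4 (Floor under a Poincaré inequality).** *Under Assumption P, we have $\|G\|_F^2\le C_L\lambda D$ and*
$$\rho\ \ge\ \frac{c_L}{\lambda}\cdot\frac{D^{-1}\sum_i\sigma_i^2}{\big(D^{-1}\sum_i\sigma_i^4\big)^{1/2}}.$$

For independent Gaussian coordinates, $\rho$ equals $2/\pi$ times the last fraction. Assumption P thus guarantees the diagonal Gaussian prediction, up to a factor depending only on $\lambda$ and $L$.

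*Proof sketch.* Split the sign into dyadic pieces of width $\delta$. The Poincaré inequality alone gives the same bound at every scale, and these bounds cannot be summed. That bound could be attained only if many coordinates often approached their thresholds together. A second use of concentration, in a window of width $\sqrt\delta$, rules this out and gains a power of $\delta$. See Appendix C.

## 6 From Pearson to Spearman

**Theorem 5 (Rank fidelity).** *Consider a sequence of laws with $D\to\infty$ and $\sigma_{\max}/\sigma_{\min}$ bounded. Suppose that either*

*(i) LC holds, $\Gamma$ is bounded, and $\|R\|_{\rm op}/\|R\|_F\to0$; or*

*(ii) P holds with $\lambda$ and $L$ bounded.*

*Then $\liminf F\ge c'$, where $c'>0$ depends only on the stated bounds. If the bits are balanced, then also*
$$F-\frac6\pi\arcsin\frac\rho2\ \longrightarrow\ 0 .$$
*Both statements remain true if $F$ is computed with the cosine $T/(|X||Y|)$ in place of $T$.*

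The arcsine conversion is classical for a Gaussian pair (Kruskal, 1958). Appendix D proves the joint central limit theorem that justifies it here.

## 7 Testing the Hypotheses

### 7.1 Is Coordinate Gaussianity Enough?

Assumption H1 of Xiao (2026) asks for asymptotically Gaussian marginals of each fixed size and a thin shell. The two-bit score in that paper uses the code $\operatorname{sign}(X_i)\,(1+\mathbf 1\{|X_i|>D^{-1}\sum_j|X_j|\})$.

**Proposition 6.** *There are symmetric random vectors $X\in\mathbb R^D$, for all large $D$, with the following properties.*

*(a) $\Sigma=I$, every coordinate is exactly standard Gaussian, and $(|X_i|)_{i\le D}$ has the same law as for a standard Gaussian vector.*

*(b) Every $k$ coordinates are within total variation distance $kD^{-1/8}$ of a standard Gaussian vector.*

*(c) $F\to0$ for both the plain code and the two-bit code, against either the inner product or the cosine.*

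The standard Gaussian has the same covariance, and its plain code has $F\to\frac6\pi\arcsin\frac1\pi\approx0.62$. So H1 and the covariance do not determine fidelity. The proof is in Appendix E.

### 7.2 Are Both Factors in Theorem 1 Needed?

*Heterogeneity.* Take independent Gaussian coordinates. Give a fraction $\varepsilon^2$ of them standard deviation $1$, and the rest standard deviation $\varepsilon$. The formula in §5 gives $\rho\le4\varepsilon/\pi$.

*Imbalance.* Let $X_i=E_i-1+D^{-1/3}Z_0$, with independent standard exponentials $E_i$ and an independent standard Gaussian $Z_0$. Use the plain code. Then $b_i\to2/e-1$, $\|R\|_F^2\asymp D$ and $\Gamma\asymp D^{1/3}$. Gaussian integration by parts gives $\operatorname{Cov}(s_1,Z_0)\asymp D^{-1/3}$, so
$$b^\top Gb\ge b_1^2D^2\operatorname{Cov}(s_1,Z_0)^2\ge cD^{4/3}.$$
Also $\|B\|_F^2\le\|G\|_F\|R\|_F\le CD$, by (2) below and Proposition 2(a). Now (1) gives $\rho\le CD^{-1/6}$, which matches Theorem 1. On the same data, median thresholds give $\rho\ge c$.

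### 7.3 Is Anti-Concentration Needed in Theorem 4?

Let $X_i=\operatorname{sign}(Z_i)(|Z_i|-1)_++D^{-1/2}Z_0$, with independent standard Gaussians $Z_0,\dots,Z_D$. This law is symmetric and has bounded Poincaré constant. For the plain code and $i\ne j$, we have $G_{ij}\ge c$ and $|B_{ij}|\le CD^{-1/2}$. Hence $\rho\le CD^{-1/2}$.

## 8 Design Implications

The table lists the worst-case Pearson fidelity for centered data with equal variances.

| Prior | Thresholds | Worst-case $\rho$ |
|---|---|---|
| Log-concave, any $R$ | medians | at least $c$ |
| Log-concave, $R=I$ | zero | at least $c$ |
| Log-concave, any $R$ | zero | can tend to $0$ |
| Bounded Poincaré constant and marginal densities | medians | bounded below |
| H1, $R=I$ | zero, equal to the medians | can tend to $0$ |

Subtracting the mean does not suffice for skewed data. A constant sign entropy gap can combine with very weak correlations to destroy fidelity. Under log-concavity, thresholding at the medians prevents this.

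## 9 Conclusion

Sign quantization owes its fidelity floor to properties much weaker than Gaussianity. For centered log-concave embeddings with balanced bits and comparable variances, no dependence structure can defeat it. Concentration with bounded marginal densities also suffices, while Gaussian-looking coordinates do not.

**Limitations.** The constants are far too small to predict measured fidelities. The floors concern one-bit codes and random pairs, and they do not bound top-$K$ recall. Theorem 4 weakens as $\lambda$ grows, so it does not match Theorem 1 under strong correlations. We ran no experiments and do not claim that any trained model satisfies LC or P.

## Appendix A. Proof of Proposition 2(a, b) (Quantization Noise)

### A.1 Tools

For a random vector $U$, put $[U]=\|\operatorname{Cov}U\|_F^{1/2}$. This is the Schatten 4-norm of the operator $v\mapsto\langle v,U-\mathbb EU\rangle$ into $L^2$. It therefore satisfies the triangle inequality, and Hölder's inequality gives
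$$\|\operatorname{Cov}(U,V)\|_F\le[U]\,[V]. \tag{2}$$

If $M,K\succeq0$ and $K_{ii}\le k$ for all $i$, then $\|M\circ K\|\le k\|M\|$ in both the Frobenius and operator norms. Both norms are monotone on positive semidefinite matrices.

Let $g=(g_i(x_i))_i$ and $g'=(g_i'(x_i))_i$, with each $g_i$ Lipschitz. The Poincaré inequality for $\langle v,g\rangle$, as a function of $Z$, gives
$$\operatorname{Cov}(g)\preceq\kappa\,R\circ\mathbb E[g'g'^\top]. \tag{3}$$

For centered $h\in L^2$, let $\|h\|_{-1}=\sup\{\mathbb E[hw]:\|\nabla w\|_2\le1\}$, over locally Lipschitz $w(Z)\in L^2$. This norm comes from an inner product and satisfies $\|h\|_{-1}\le\sqrt\kappa\|h\|_2$.

Barthe and Klartag (2019, Proposition 10) prove that $\operatorname{Var}f\le\sum_k\|\partial_kf\|_{-1}^2$ for log-concave $Z$ and locally Lipschitz $f$ with $f,\nabla f\in L^2$ and $\mathbb E\nabla f=0$. Apply this to $\langle v,g\rangle$. If $\mathbb Eg'=0$, we obtain
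$$\operatorname{Cov}(g)\preceq R\circ K,\qquad K_{ij}=\langle g_i'(x_i),g_j'(x_j)\rangle_{-1}. \tag{4}$$

An isotropic log-concave density is at most $1$ on the line and at most $C$ in the plane (Lovász and Vempala, 2007). On the line, its value at $u$ is at least $c$ times the smaller of the two tail probabilities at $u$ (Bobkov, 1999). Centrality therefore gives
$$c\le p_i\le1\quad\text{on }[t_i-\tfrac16,\,t_i+\tfrac16]. \tag{5}$$
Since $\log p_i$ is concave, $p_i$ is $C$-Lipschitz on $J_i=[t_i-\frac1{12},t_i+\frac1{12}]$.

### A.2 Integrals over Parallel Sections

Fix $i$ and drop it from the notation. We may assume that $Z$ has dimension at least two, by appending an unused Gaussian coordinate. Rotate so that $x_i$ is the first coordinate of $Z$. Let $\mu$ and $f$ be the law and the log-concave density of $Z$, and define
$$q_w(u)=\int w(u,y)f(u,y)\,dy .$$

**Lemma 7.** *If $w$ is locally Lipschitz, $\mathbb Ew=0$ and $\|\nabla w\|_2\le1$, then $|q_w(u)-q_w(u')|\le C|u-u'|^{1/2}$ for $u,u'\in J$.*

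*Proof.* Let $\mu_u$ be the conditional law of $Z$ on the section at level $u$. Take $u,v\in[t-\frac16,t+\frac16]$ with $|u-v|\ge\frac1{12}$. Let $(Z_0,Z_1)$ be an optimal quadratic coupling of $\mu_u$ and $\mu_v$. Put $Z_\tau=(1-\tau)Z_0+\tau Z_1$ and $u_\tau=(1-\tau)u+\tau v$.

*Step 1: Domination.* Let $\gamma_\tau$ be the density of $Z_\tau$ within its hyperplane. The Monge–Ampère equation and log-concavity of the determinant give
$$\gamma_\tau(Z_\tau)\le\gamma_0(Z_0)^{1-\tau}\gamma_1(Z_1)^\tau$$
almost surely (McCann, 1997). Since $f$ is log-concave, $\gamma_\tau\le f(u_\tau,\cdot)/(p(u)^{1-\tau}p(v)^\tau)$ almost everywhere. For every $h\ge0$, this and (5) give
$$\mathbb Eh(Z_\tau)\le\frac{q_h(u_\tau)}{p(u)^{1-\tau}p(v)^\tau},\qquad \int_0^1\mathbb Eh(Z_\tau)\,d\tau\le C\,\mathbb Eh(Z). \tag{6}$$

*Step 2: The transport cost is bounded.* Put $d(u)=W_2(\mu_u,\mu)$, which is finite. Let $\nu$ be the law of $Z_\tau$ with $\tau$ uniform on $[0,\frac12]$. By (6), $\nu\le C\mu$. The inequality $W_2(\nu,\mu)\le2\|d\nu/d\mu-1\|_{-1}$ (Peyre, 2018) gives $W_2(\nu,\mu)\le C$. Also $W_2(\mu_u,\nu)\le\frac13W_2(\mu_u,\mu_v)$. Therefore
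$$d(u)\le\tfrac13\big(d(u)+d(v)\big)+C .$$
Apply this to the two endpoints $t\pm\frac16$, in both orders, and add. This bounds $d$ at the endpoints, and then on $J$. So $\mathbb E|Z_1-Z_0|^2\le C$ whenever $u\in J$ and $v$ is an endpoint.

*Step 3: Comparison.* Let $h$ be the positive or negative part of $w$. Then $\|h\|_2\le C$ and $\|\nabla h\|_2\le1$. Integrating along the segment and using Cauchy–Schwarz, Step 2 and (6), we get $\mathbb E|h(Z_\tau)-h(Z_0)|\le C\sqrt\tau$. Hence
$$q_h(u)=p(u)\,\mathbb Eh(Z_0)\le\big(p(u)/p(v)\big)^\tau q_h(u_\tau)+C\sqrt\tau .$$
Integrating over $\tau$ shows that $q_h\le C$ on $J$. Given $u'\in J$, choose the endpoint $v$ and $\tau\le12|u-u'|$ so that $u_\tau=u'$. Then $q_h(u)\le q_h(u')+C|u-u'|^{1/2}$. Exchange $u$ and $u'$, and subtract the estimates for the two parts of $w$. ∎

### A.3 Smoothing the Sign

Let $\phi(u)=\sin(\pi u/2)$ on $[-1,1]$ and $\phi(u)=\operatorname{sign}u$ elsewhere. Put $\phi_\delta(u)=\phi(u/\delta)$. For $\delta\le\frac1{12}$, define
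$$s_i^\delta=\phi_\delta(x_i-t_i),\qquad a_i^\delta=\mathbb E\phi_\delta'(x_i-t_i),\qquad e_i^\delta=s_i^\delta-a_i^\delta x_i,\qquad e=s-Ax .$$
Then $|a_i^\delta-a_i|\le C\delta$, and $e^\delta\to e$ in $L^2$ as $\delta\to0$.

Take $\delta'<\delta$ and $g=e^{\delta'}-e^\delta$, so that $\mathbb Eg'=0$. For $w$ as in Lemma 7,
$$\mathbb E[g_i'w]=\int(\phi_{\delta'}'-\phi_\delta')(u-t_i)\,q_w(u)\,du=O(\sqrt\delta),$$
because both kernels are nonnegative, have mass $2$, and are supported within $\delta$ of $t_i$. Thus $K_{ii}\le C\delta$ in (4). Letting $\delta'\to0$ gives, in both norms,
$$\|\operatorname{Cov}(e-e^\delta)\|\le C\delta\|R\|. \tag{7}$$

Next apply (3) twice, first to $e^\delta$ and then to its derivative. Entrywise multiplication by $R$ preserves the semidefinite order, so
$$\operatorname{Cov}(e^\delta)\preceq\kappa^2\,R\circ R\circ K',\qquad K'_{ij}=\mathbb E[\phi_\delta''(x_i-t_i)\,\phi_\delta''(x_j-t_j)] .$$
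Here $K'_{ii}\le C\delta^{-3}$. Together with (7), this gives, in both norms,
$$\|\operatorname{Cov}e\|\le C\big(\delta\|R\|+\delta^{-3}\|R\circ R\|\big).$$

Taking $\delta=\frac1{12}$ gives $\|\operatorname{Cov}e\|\le C\|R\|$. Part (a) follows, since $s=Ax+e$ and $a_i\le2$.

Taking $\delta=\omega^{1/4}/12$ gives $[e]^2\le C\omega^{1/4}\|R\|_F$. Expanding the covariances of $s=Ax+e$ and applying (2) proves (b). ∎

For later use, (7) and $|a_i^\delta-a_i|\le C\delta$ also give
$$[s-s^\delta]^2\le C\delta\|R\|_F. \tag{8}$$

## Appendix B. Proofs of Proposition 2(c), Theorem 1 and Corollary 3 (The Signal)

### B.1 One Coordinate

**Lemma 8.** *Let $(l,h)$ be a centered log-concave pair of uncorrelated real variables. Suppose that $z=l+h$ has variance $1$ and that $t$ is central for $z$. Put $\alpha^2=\mathbb Eh^2$. For $0<\delta\le1$,*
$$\mathbb E\big[(\phi_\delta(z-t)-\phi_\delta(l-t))\,h\big]\ge c\alpha^3 .$$

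*Proof.* Let $\mathcal E=\{z>t\}\,\triangle\,\{l>t\}$. We first show that $\mathbb P(\mathcal E)\ge c_1\alpha$ for a universal $c_1\in(0,1]$. The case $\alpha=0$ is trivial. If $\alpha=1$, then $l=0$ and $\mathbb P(\mathcal E)\ge\frac13$.

Otherwise, the pair $(l/\sqrt{1-\alpha^2},\,h/\alpha)$ is isotropic. In its plane, the two events are half-planes whose normals make the angle $\arcsin\alpha$. Let $\mathcal K$ be the set of points of norm at most $10$ where the density is at least $10^{-4}$. This set is convex and has probability at least $0.94$.

On each side of the line $\{z=t\}$, the set $\mathcal K$ has probability at least $\frac14$, and hence area at least $c$. Each of these two convex pieces has bounded diameter, so it contains a disc of radius $c$. By convexity, $\mathcal K$ contains a disc of radius $c$ centered on the line.

Translate the half-plane $\{l>t\}$ so that its boundary passes through the center of this disc. The translate either contains the original or is contained in it. In either case, $\mathcal E$ contains a sector of the disc of angle $\arcsin\alpha$. This proves the claim.

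The integrand in the lemma is nonnegative, because $\phi_\delta$ is nondecreasing. On $\mathcal E$, it is at least $|z-t|\min(1,|z-t|)$. The density of $z$ is at most $1$, so $\mathbb P(\mathcal E,\ |z-t|\ge c_1\alpha/4)\ge c_1\alpha/2$. The lemma follows. ∎

### B.2 One Cluster

**Lemma 9.** *Under LC, if $\|R\|_{\rm op}\ge\eta^2D$, then $\|B\|_F\ge c_\eta D$.*

*Proof.* Write the eigenvalues of $R$ as $D\mu_1\ge D\mu_2\ge\cdots$, padded with zeros, so that $\sum\mu_j=1$. Fix $\varepsilon>0$. The harmonic series diverges, so there is an integer $1\le r\le\min(D,C_\varepsilon)$ with $r\mu_{r+1}\le\varepsilon^2$.

Let $P$ project onto the top $r$ eigenvectors. Put $h=Px$ and $l=x-h$. These two vectors are uncorrelated. The numbers $\alpha_i^2=\mathbb Eh_i^2\le1$ have sum at least $\eta^2D$. With $v_i=\phi_\delta(l_i-t_i)$,
$$\operatorname{tr}(BP)=\mathbb E\langle s-s^\delta,h\rangle+\mathbb E\langle s^\delta-v,h\rangle+\mathbb E\langle v,h\rangle .$$

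The first term is at most $\sqrt{2\delta}\,D$ in absolute value. By Lemma 8 and Jensen's inequality, the second is at least $c\sum\alpha_i^3\ge c\eta^3D$.

For the third, $v$ is a Lipschitz function of $Z$ with constant $2\delta^{-1}\sqrt{D\mu_{r+1}}$. Hence $\|\operatorname{Cov}v\|_{\rm op}\le C\delta^{-2}D\mu_{r+1}$. Since $h=Ph$ is centered,
$$|\mathbb E\langle v,h\rangle|\le\big(r\|\operatorname{Cov}v\|_{\rm op}\big)^{1/2}\sqrt D\le C\varepsilon D/\delta .$$

Choose $\delta$ and then $\varepsilon$, depending only on $\eta$, so that $\operatorname{tr}(BP)\ge c\eta^3D/2$. Finally, $\operatorname{tr}(BP)\le\sqrt r\,\|B\|_F$. ∎

### B.3 Proof of Proposition 2(c)

By (5), $\|AR\|_F\ge c\|R\|_F$. So part (b) proves (c) whenever $\omega\le\omega_0$, for a universal $\omega_0>0$.

Suppose that $\omega>\omega_0$, and put $\eta^2=\omega_0^2/2$. Call an ordered pair $(i,j)$ *strong* if $|R_{ij}|\ge\eta$, allowing $i=j$. Let $N$ be the number of strong pairs. Then
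$$2\eta^2\|R\|_F^2\le\sum R_{ij}^4\le\eta^2\|R\|_F^2+N,$$
so $N\ge\eta^2\|R\|_F^2$.

Partition the indices greedily. Among the remaining indices, pick $i$ with the most remaining strong partners, and remove the set $I$ of those partners. This deletes at most $2|I|^2$ strong pairs. Hence $N\le2\sum_I|I|^2$.

Each such set satisfies $\|R_{II}\|_{\rm op}\ge\sum_{j\in I}\langle\theta_j,\theta_i\rangle^2\ge\eta^2|I|$. Subvectors inherit LC, so Lemma 9 gives
$$\|B\|_F^2\ge\sum_I\|B_{II}\|_F^2\ge c\sum_I|I|^2\ge c\|R\|_F^2 .\qquad∎$$

### B.4 Proof of Theorem 1

For $0<u<\sigma_{\max}^2$, let $I_u=\{i:\sigma_i^2>u\}$ and $k(u)=\|R_{I_uI_u}\|_F$. Proposition 2(c), applied to each subvector, gives
$$\sum_{i,j}\sigma_j^2B_{ij}^2\ge\int\|B_{I_uI_u}\|_F^2\,du\ge c\int k^2 .$$
On the other hand,
$$\|\Sigma\|_F=\Big\|\sum_i\sigma_i^2\theta_i\theta_i^\top\Big\|_F\le\int k\le\sigma_{\max}\Big(\int k^2\Big)^{1/2}.$$
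Also $\int k^2\ge\sigma_{\min}^2\|R\|_F^2$. So the numerator of (1), divided by $\|\Sigma\|_F$, is at least $c(\sigma_{\min}/\sigma_{\max})\|R\|_F$.

Proposition 2(a) and Pinsker's inequality give
$$\|G\|_F^2+2b^\top Gb\le C(1+\Gamma)\|R\|_F^2 .$$
Substituting into (1) proves the theorem. ∎

### B.5 Proof of Corollary 3

Scale so that $\sigma_{\max}=1$. By (2) and Proposition 2(c), $\|G\|_F\ge\|B\|_F^2/\|R\|_F\ge c\|R\|_F$. Thus $\|G\|_F$, $\|ARA\|_F$ and $\|\Sigma\|_F$ are all comparable to $\|R\|_F$, with constants depending on $K$.

Now use Proposition 2(b) to replace $B$ by $AR$ and $G$ by $ARA$ in (1), with $b=0$. The error is at most $C_K\omega^{1/8}$. The identities $AR\operatorname{diag}(\sigma_i)=\hat A\Sigma$ and $ARA=\hat A\Sigma\hat A$ give the stated form. ∎

## Appendix C. Proof of Theorem 4 (Concentration)

Constants here may depend on $L$. We use the following consequence of the Poincaré inequality (Bobkov and Götze, 2010, Lemma 2.2):
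$$\|f-\mathbb Ef\|_p\le p\sqrt\lambda\,\|\nabla f\|_p\qquad(p\ge2). \tag{9}$$

**Step 1: One scale.** For $\delta\le1$, let $\psi=\phi_{\delta/2}-\phi_\delta$. It is supported in $[-\delta,\delta]$ and satisfies $|\psi|\le1$ and $|\psi'|\le4/\delta$. Put $U_j=\psi(x_j-t_j)$, and let $v$ be row $i$ of $\operatorname{Cov}U$. Every $U_j$ has variance at most $L\delta$, so $|v_j|\le L\delta$.

Put $f=\langle v,U\rangle$. Hölder's inequality and (9) give
$$|v|^2=\mathbb E[U_i(f-\mathbb Ef)]\le C\delta^{7/8}\sqrt\lambda\,\|\nabla f\|_8. \tag{10}$$

**Step 2: A wider window.** Let $\chi(u)=\min\{1,(2-|u|)_+\}$ and
$$Q=\sum_jv_j^2\,\chi\big((x_j-t_j)/\sqrt\delta\big).$$
Then $|\nabla f|^2\le16\delta^{-2}Q$ and $\mathbb EQ\le2L\sqrt\delta\,|v|^2$. The Lipschitz constant of $Q$ is at most $\delta^{-1/2}(\sum v_j^4)^{1/2}\le L\sqrt\delta\,|v|$. So (9) gives
$$\|Q\|_4\le C\sqrt\delta\,\big(|v|^2+\sqrt\lambda\,|v|\big).$$

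Insert this into (10) and square. With $y=|v|/\sqrt\lambda$, we obtain $y^4\le C\delta^{1/4}(y^2+y)$, and hence $y\le C\delta^{1/12}$. Summing over the rows gives
$$[U]\le C(\lambda D)^{1/4}\delta^{1/24}.$$

**Step 3: Summing the scales.** Define $s_i^\delta=\phi_\delta(x_i-t_i)$ for all $\delta\le1$. For dyadic $\delta$, the difference $s-s^\delta$ is the $L^2$-convergent sum of the pieces at scales $\delta,\delta/2,\dots$. The triangle inequality gives
$$[s-s^\delta]\le C(\lambda D)^{1/4}\delta^{1/24}. \tag{11}$$
The matrix $\operatorname{Cov}(s^1)$ has operator norm at most $C\lambda$ and trace at most $D$. Thus $[s^1]\le C(\lambda D)^{1/4}$, and $\|G\|_F^2\le C\lambda D$.

**Step 4: The signal.** Balance and anti-concentration give $B_{ii}=\mathbb E|x_i-t_i|\ge1/(2L)$. The numerator of (1) is therefore at least $c\sum\sigma_i^2$. Since $\|R\|_{\rm op}\le\lambda$,
$$\|\Sigma\|_F^2\le\sum_i\sigma_i^4(R^2)_{ii}\le\lambda\sum_i\sigma_i^4 .$$
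Substituting into (1) finishes the proof. ∎

## Appendix D. Proof of Theorem 5 (Rank Fidelity)

### D.1 A Central Limit Theorem

**Lemma 10.** *Consider a sequence of centered vectors $Z$ with bounded Poincaré constants, with independent copies $Z'$. Let $\Theta$ be matrices with rows $\theta_i$, and put $m=\|\Theta^\top\Theta\|_F$. Suppose that $\|\Theta\|_{\rm op}^2/m\to0$. Let $U_i=u_i(\theta_i\cdot Z)$ and $V_i=v_i(\theta_i\cdot Z')$ be centered, where the $u_i,v_i$ are $C^1$ with uniformly bounded derivatives. Put $W=\langle U,V\rangle/m$. Then, for any sequences of measurable complex functions with $|f|,|g|\le1$,*
$$\mathbb E\big[f(Z)g(Z')e^{\mathrm iW}\big]-\mathbb Ef\,\mathbb Eg\;e^{-\mathbb EW^2/2}\to0 .$$

*Proof.* Constants here may depend on the two uniform bounds. Rescale $\Theta$ and the functions so that $m=1$; this preserves the derivative bounds. Then $\varepsilon=\|\Theta\|_{\rm op}\to0$. As in (3), the covariance matrices $C_U$ and $C_V$ have Frobenius norm $O(1)$ and operator norm $O(\varepsilon^2)$. Tensor norms below are Hilbert–Schmidt norms.

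*Step 1: Mixed cumulants.* If $\Psi_1,\dots,\Psi_r$ are $\ell$-Lipschitz vector functions of $Z$, with $r\ge1$, then
$$\|\operatorname{cum}(h,\Psi_1,\dots,\Psi_r)\|\le C_r\ell^r\|h\|_2 \tag{12}$$
for every scalar or vector function $h\in L^2$. These cumulants are the derivatives of tilt averages that appear in Bizeul, Klartag and Lehec (2026). We include the short proof of (12).

By concatenating the $\Psi_k$ and summing over the components of $h$, it suffices to treat a single $\Psi$ and a scalar $h$. Define the Appell polynomials
$$\mathcal A_r(y)=\nabla_z^r\Big|_{z=0}\frac{e^{\langle z,y\rangle}}{\mathbb Ee^{\langle z,\Psi\rangle}} .$$
The cumulant equals $\mathbb E[h\,\mathcal A_r(\Psi)]$, and $\mathbb E\mathcal A_r(\Psi)=0$. For a symmetric tensor $M$ with slices $M_j$, we have $\partial_j\langle M,\mathcal A_r\rangle=r\langle M_j,\mathcal A_{r-1}\rangle$. Induction with the Poincaré inequality gives
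$$\mathbb E\langle M,\mathcal A_r(\Psi)\rangle^2\le(r!)^2(\kappa\ell^2)^r\|M\|^2 .$$
Cauchy–Schwarz proves (12).

*Step 2: Higher cumulants vanish.* For $j\ge0$, let $\Pi_j$ project onto the eigenspaces of $\Theta^\top\Theta$ with eigenvalue at most $4^{-j}\varepsilon^2$. Put $U_i^{(j)}=u_i(\theta_i\cdot\Pi_jZ)$. Then $U^{(0)}=U$, the vector $U^{(j)}$ is constant for large $j$, and $U^{(j)}$ is $C2^{-j}\varepsilon$-Lipschitz.

The squared eigenvalues sum to $1$, so
$$\mathbb E|U^{(j)}-U^{(j+1)}|^2\le C\operatorname{tr}\big(\Theta^\top\Theta(\Pi_j-\Pi_{j+1})\big)\le C4^j\varepsilon^{-2}.$$
By multilinearity and (12), the $r$-th cumulant tensors of $U^{(j)}$ and $U^{(j+1)}$ differ in norm by at most $C_r(2^{-j}\varepsilon)^{r-2}$. Summing over $j$, the $r$-th cumulant of $U$ has norm $O(\varepsilon^{r-2})$ for each $r\ge3$. The same holds for $V$.

*Step 3: Moments.* We have
$$\mathbb E[fgW^k]=\big\langle\mathbb E[fU^{\otimes k}],\ \mathbb E[gV^{\otimes k}]\big\rangle .$$
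Expand both tensors in cumulants. By Steps 1 and 2, the first equals $\mathbb Ef$ times the sum over pairings of tensor products of $C_U$, up to an error of norm $o(1)$. The second has the analogous form.

The inner product of two pairing terms is a product of traces $\operatorname{tr}(C_UC_V)^j$, meaning traces of $j$-th powers. Those with $j\ge2$ tend to zero, because $\|C_UC_V\|_F=O(\varepsilon^2)$. Only identical pairings remain, and $\operatorname{tr}(C_UC_V)=\mathbb EW^2$.

So $\mathbb E[fgW^k]$ differs by $o(1)$ from $\mathbb Ef\,\mathbb Eg$ times the $k$-th moment of $\mathcal N(0,\mathbb EW^2)$. Expand $e^{\mathrm iW}$ by Taylor's formula, and bound the remainder by an even moment. This proves the lemma. ∎

### D.2 Application to the Scores

Scale so that $\sigma_{\max}=1$. In case (i), use $x=\Theta Z$ and $m=\|R\|_F$. In case (ii), use $Z=x$, $\Theta=I$ and $m=\sqrt D$. Write
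$$S-\mathbb ES=S^\circ+\Xi,\qquad S^\circ=\langle s(X)-b,\ s(Y)-b\rangle,\qquad \Xi=\langle b,s(X)-b\rangle+\langle b,s(Y)-b\rangle .$$
By Proposition 2 or Appendix C, each of $S^\circ$, $T$ and $\Xi$ has variance $O(m^2)$. Moreover $\operatorname{Cov}(S^\circ,T)\ge c''m^2$, where $c''>0$ depends only on the stated bounds.

For independent centered vectors, $\|\langle U,V\rangle\|_2\le[U][V]$. By (8) or (11), replacing $s$ by $s^\delta$ and recentering changes $S^\circ/m$ by an $L^2$ error that tends to zero with $\delta$, uniformly along the sequence.

For fixed $\delta$, any linear combination of the smoothed score and $T$ has the form required in Lemma 10, with each row of $\Theta$ repeated twice. Take $f$ and $g$ to be complex exponentials of the two summands of $\Xi/m$. Let $D\to\infty$ and then $\delta\to0$. Every subsequence then has a further subsequence along which $(S^\circ,T,\Xi)/m$ converges in law. In the limit, the first two components are Gaussian with the limiting covariance matrix, and they are independent of the third.

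After scaling $T$, the limit of $(T,\,S-\mathbb ES)/m$ has the form $(N,\ \beta N+E)$. Here $N$ is standard Gaussian, $E$ is independent of $N$, $\beta$ is bounded below, and $\operatorname{Var}E$ is bounded above. Both marginals are continuous, so $F$ converges to the Spearman coefficient of this pair. Let $\Phi$ be the Gaussian distribution function, and let $\Delta$ be the difference of two independent copies of $E$. The coefficient equals
$$3\,\mathbb E\big[(2\Phi(N)-1)\,(2\Phi(N+\Delta/\beta)-1)\big].$$

Given $\Delta$, the expectation is the covariance of two strictly increasing functions of $N$. It is therefore positive, and it is continuous in $\Delta/\beta$. By Chebyshev's inequality, $\Delta/\beta$ lies in a fixed bounded interval with probability at least $\frac12$. This proves $\liminf F\ge c'$.

If the bits are balanced, then $\Xi=0$ and the limit pair is Gaussian with correlation $\lim\rho$. Its Spearman coefficient is $\frac6\pi\arcsin(\frac12\lim\rho)$.

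Finally, the Poincaré inequality gives $\operatorname{Var}|X|^2=O(\|\Theta\|_{\rm op}^2D)=o(D^2)$. Hence $|X|^2/\operatorname{tr}\Sigma\to1$ in probability, and the suitably scaled cosine has the same limit as $T$. ∎

## Appendix E. Proof of Proposition 6 (Gaussian Marginals Are Not Enough)

Let $\varphi$ be the standard Gaussian density and $\delta=D^{-1/8}$. Let $\psi$ be the odd function equal to $1$ on $(0,\delta']$, to $-1$ on $(\delta',\delta]$, and to $0$ beyond $\delta$. Choose $\delta'$ so that $\int u\psi(u)\varphi(u)\,du=0$. Then $\delta'\sim\delta/\sqrt2$, so
$$\beta:=\int\operatorname{sign}(u)\,\psi(u)\varphi(u)\,du\asymp\delta .$$

Draw $\xi$ uniformly from $[-1,1]$. Given $\xi$, let the $X_i$ be independent with density $(1+\xi\psi)\varphi$.

**Parts (a) and (b).** The law is symmetric. Given $\xi$, each coordinate has mean $0$ and variance $1$, and its magnitude is half-normal. Averaging over $\xi$ gives Gaussian one-dimensional marginals. This proves (a). The vector can be coupled with a standard Gaussian vector so that they agree in every coordinate of magnitude above $\delta$. A union bound proves (b).

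**Part (c).** Let $\xi'$ be the latent variable of $Y$. Condition on $\xi$, $\xi'$ and all magnitudes. The signs are then independent, with $\mathbb E\operatorname{sign}X_i=\xi\,\psi(|X_i|)$.

With probability tending to one, both magnitude thresholds of the two-bit code exceed $\delta$. On that event, the two-bit weights equal $1$ wherever $\psi\neq0$. Both scores then have conditional variance $O(D)$ and conditional mean
$$\xi\xi'\sum_i\psi(|X_i|)\,\psi(|Y_i|)=\xi\xi'\big(D\beta^2+O_P(\sqrt D)\big).$$
Since $D\beta^2\asymp D^{3/4}$, either score divided by $D\beta^2$ differs from $\xi\xi'$ by $o_P(1)$.

Given only $\xi$ and $\xi'$, the products $X_iY_i$ are independent, with mean $0$, variance $1$ and uniformly bounded third moments. So $T/\sqrt D$ converges to a standard Gaussian independent of $(\xi,\xi')$. The same holds for $\sqrt D$ times the cosine. The limiting scores are independent and have continuous laws, so $F\to0$. ∎
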